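# A dimension-free criterion for the complete positivity of Hadamard powers

Claude

*Autonomous unpublished manuscript*

**AMS classification:** 15B48, 15A23, 42A82, 90C22

**Keywords:** Completely positive matrices, doubly nonnegative matrices, Hadamard powers, clique number

**Abstract.** Doubly nonnegative (DNN) matrices are the usual tractable substitute for completely positive (CP) matrices, and the two classes differ from order five on. We measure the difference by asking which entrywise powers of a DNN matrix are CP. We: (i) show that, for fixed $0<\tau<1$, the $\alpha$th power of a DNN matrix with unit diagonal is CP for all real $\alpha\ge C(\tau)k$, provided that in each row at most $k$ entries exceed $\tau$ and the $k$th powers of the entries sum to at most $2^k$; (ii) deduce that $\alpha\ge C\omega$ suffices, with $C$ absolute, for every DNN matrix whose graph has clique number $\omega$, whatever its order and rank; (iii) show that these bounds are optimal up to the constants, even for integer powers; and (iv) determine exactly the positive powers that make every $5\times5$ DNN matrix CP.

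## 1. Introduction

Many hard quadratic problems are linear problems over the cone of completely positive matrices [5]. In computations this cone is usually replaced by the cone of doubly nonnegative matrices, so one would like to know how much is lost in the replacement.

A matrix is *completely positive* (CP) if it is a sum of matrices $yy^T$ with $y\ge0$. It is *doubly nonnegative* (DNN) if it is positive semidefinite and entrywise nonnegative. The corresponding cones of $n\times n$ matrices satisfy $\mathcal C_n\subseteq\mathcal D_n$, with equality exactly when $n\le4$ [15]. Following Burer, Anstreicher and Dür [6], we call a matrix in $\mathcal D_n\setminus\mathcal C_n$ *bad*. They showed that subtracting CP matrices reduces any bad $5\times5$ matrix to a single extreme matrix. For general $n$, Kogan and Berman [14] showed that a graph carries bad matrices exactly when it contains an odd cycle of length at least five.

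In this paper we ask for which $\alpha$ the Hadamard power $X^{\circ\alpha}=(X_{ij}^\alpha)$ of a DNN matrix is CP. Taking powers preserves a unit diagonal and the zero pattern, and in the coordinates $\log X_{ij}$ it is a dilation. The exponent required therefore measures how much larger $\mathcal D_n$ is than $\mathcal C_n$. The closest earlier work asks only that $X^{\circ\alpha}$ be positive semidefinite. FitzGerald and Horn [9] found the threshold $n-2$ for that property. Guillot, Khare and Rajaratnam [10] found the threshold for each chordal graph, and [16] gives graphs whose thresholds are not integers. Integer powers always preserve semidefiniteness, but we will see that they can remain bad.

Our main result is that the exponent is controlled by the individual rows of $X$ and not by its order.

**Definition 1.** Let $k$ be a positive integer and $0<\tau<1$. A positive semidefinite matrix $X$ with unit diagonal is *$(k,\tau)$-spread* if, for every $i$,
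$$|\{j: X_{ij}>\tau\}|\le k\qquad\text{and}\qquad\sum_j (X_{ij})_+^k\le 2^k. \tag{1}$$

We prove that the entrywise positive part of such a matrix has a CP $\alpha$th power for every real $\alpha\ge C(\tau)k$ (Theorem 7). It follows that $X^{\circ\alpha}$ is CP for every DNN matrix $X$ once $\alpha\ge C\omega$, where $\omega$ is the clique number of the graph of $X$ (Corollary 1). Odd cycles thus decide whether a graph carries bad matrices, while cliques limit how long they stay bad. The constants in our proof are very large, and we do not try to optimize them.

In Section 2 we settle the case $n=5$ using the reduction of [6], and we prove the lower bounds. In Section 3 we show how nonnegative factorizations of small principal submatrices can be glued together. In Section 4 we construct an approximate nonnegative convolution square root on a sphere. In Section 5 we combine these tools to obtain a factorization with an exponentially small error, and then remove the error.

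Our notation is as follows. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The Hadamard product is $X\circ Y$, and $F[X]=(F(X_{ij}))$. The principal submatrix indexed by $I$ is $X_{II}$, and $X\succeq0$ means that $X$ is positive semidefinite. The graph $G(X)$ has an edge $\{i,j\}$ when $i\ne j$ and $X_{ij}\ne0$. The supremum norm of a function is $\|f\|$, and $T_j(\cos\theta)=\cos j\theta$ is the Chebyshev polynomial. Positive diagonal scalings of $X$ do not affect whether $X^{\circ\alpha}$ is CP, so after deleting zero rows we may always assume a unit diagonal.

## 2. Powers of matrices in $\mathcal D_5$, and powers that stay bad

In this section we treat the first nontrivial order and then show that the exponent must grow in general. We need two results from the literature.

**Theorem 1** [9]. *Let $\alpha>0$. Then $X^{\circ\alpha}\in\mathcal D_n$ for all $X\in\mathcal D_n$ if and only if $\alpha$ is an integer or $\alpha\ge n-2$.*

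**Theorem 2** [6, Corollaries 1 and 2]. *Every bad $5\times5$ matrix is the sum of a CP matrix and a DNN matrix whose graph is a 5-cycle.*

**Lemma 1.** *If $X\in\mathcal D_n$ and $G(X)$ has no triangle, then $X^{\circ\alpha}\in\mathcal C_n$ for all $\alpha\ge2$.*

**Proof.** We may take $X$ to be the Gram matrix of unit vectors. The vectors adjacent to a given one are orthonormal, so $\sum_{j\ne i}X_{ij}^\alpha\le\sum_{j\ne i}X_{ij}^2\le1$. A symmetric, nonnegative, diagonally dominant matrix is CP [12]. □

**Theorem 3.** *Let $\alpha>0$. Then $X^{\circ\alpha}\in\mathcal C_5$ for all $X\in\mathcal D_5$ if and only if $\alpha=2$ or $\alpha\ge3$.*

**Proof.** [⇒] This follows from Theorem 1 and $\mathcal C_5\ne\mathcal D_5$.

[⇐] Suppose that $X$ is entrywise positive and has rank at least two. Its range then contains a nonzero $y\ge0$ with a zero entry. Subtract the largest multiple of $yy^T$ that leaves a DNN matrix. As in [6, Theorem 5], this lowers the rank or creates a zero entry. After finitely many steps we reach a matrix that has rank one or has a zero entry. In the second case the matrix is CP or Theorem 2 applies, and every vector in a factorization of its CP part has a zero entry.

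Hence every $X\in\mathcal D_5$ can be written as $X=Z+\sum_s y_sy_s^T$, where each $y_s\ge0$ has a zero entry, and $Z\in\mathcal D_5$ either has rank at most one or has a 5-cycle as its graph. In both cases $Z^{\circ\alpha}$ is CP, using Lemma 1 in the second.

Now restore the terms $yy^T$ one at a time. For $Y\in\mathcal D_5$,
$$(Y+yy^T)^{\circ\alpha}-Y^{\circ\alpha}=\alpha\int_0^1 yy^T\circ(Y+\lambda yy^T)^{\circ(\alpha-1)}\,d\lambda .$$
The integrand is supported on a $4\times4$ block. It is DNN by Theorem 1, because $\alpha-1=1$ or $\alpha-1\ge2$. It is therefore CP. □

No fixed exponent works in all orders. The next result gives two different obstructions, one for each condition in (1).

**Theorem 4.** *Let $\alpha$ be a positive integer and $0<\tau<1$.*

(i) *There is a DNN matrix of order $4\alpha+1$, with unit diagonal and clique number at most $2\alpha$, whose $\alpha$th power is bad.*

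(ii) *There is a DNN matrix of order $(4\alpha+1)\lceil 2(256/\tau)^\alpha\rceil$, with unit diagonal and all other entries at most $\tau$, whose $\alpha$th power is bad.*

**Proof.** Put $s=2\alpha$, $N=2s+1$, and define an $N\times N$ matrix by
$$P_{ij}=\frac{\cos(2\pi(i-j)/N)+\cos(\pi/N)}{1+\cos(\pi/N)} .$$
This matrix is DNN with unit diagonal. Its zeros occur where $i-j\equiv\pm s \pmod N$. These pairs form an $N$-cycle, so cliques of $G(P)$ have at most $s$ vertices. We claim that
$$P^{\circ\alpha}+\varepsilon I\notin\mathcal C_N\qquad\text{for }0\le\varepsilon<(16^s+1)^{-1}. \tag{2}$$

Index the coordinates by the $N$th roots of unity. The range of $P^{\circ\alpha}$ lies in the space $\mathcal T$ of trigonometric polynomials of degree at most $\alpha$. Multiplication by $z^\alpha$ turns these into algebraic polynomials of degree at most $s$.

Let $J$ be any set of $s+1$ roots. The distances from one root to all the others have product $N$. Hence each Lagrange polynomial for $J$ has a denominator of modulus at least $N2^{-s}$, and is bounded by $4^s/N$ on the unit circle. It follows that $\|p\|_2\le4^s\|p_J\|_2$ for $p\in\mathcal T$.

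Suppose that $P^{\circ\alpha}+\varepsilon I=\sum yy^T$ with $y\ge0$. Each $y$ is supported on a clique and so vanishes on some such $J$. Write $y=p+q$ with $p\in\mathcal T$ and $q\perp\mathcal T$. Then $p_J=-q_J$, so $\|y\|_2^2\le(16^s+1)\|q\|_2^2$. Summing over $y$ gives $N\le(16^s+1)\varepsilon N$. This proves (2), and hence (i).

For (ii), let $\ell=\lceil2(256/\tau)^\alpha\rceil$, let $\mathbf 1\in\mathbb R^\ell$ be the all-ones vector, and put $X=(1-\tau)I+\tau P\otimes\mathbf 1\mathbf 1^T$. Averaging over the $\ell\times\ell$ blocks preserves complete positivity. It takes $X^{\circ\alpha}$ to $\tau^\alpha(P^{\circ\alpha}+\varepsilon I)$ with $\varepsilon<\tau^{-\alpha}/\ell$, and (2) applies. □

For $\alpha=1$, the matrix $P$ is one of the extreme matrices studied in [6].

## 3. A gluing procedure for CP factorizations

In this section we obtain CP matrices from convolutions on a sphere whose dimension depends only on $k$. The rank of $X$ may be far larger than this dimension, so only small principal submatrices of $X$ can be realized on the sphere.

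From now on put $m=2k$. Let $\mathcal C_n(m)$ be the closed convex cone generated by the matrices $yy^T$, where $y\ge0$ has at most $m$ nonzero entries. By compactness and Carathéodory's theorem, its elements are finite sums of such matrices.

Let $\sigma$ be the uniform probability measure on the unit sphere $S\subset\mathbb R^{2m+2}$. A *zonal function* is a bounded Borel function on $[-1,1]$. Convolution is defined by
$$(f*g)(x^Ty)=\int_S f(x^Tu)\,g(u^Ty)\,d\sigma(u)\qquad(x,y\in S).$$
It is commutative and associative, $f*g$ is continuous, and $\|f*g\|\le\|f\|\|g\|$; see [7]. We say that $f$ has *radius* $\rho$ if $f(\cos\theta)=0$ for $\rho\le\theta\le\pi$. Radii add under convolution. We write $\theta_{ij}=\arccos X_{ij}$.

**Theorem 5.** *Let $X\succeq0$ have unit diagonal and at most $k$ entries greater than $\tau$ in each row. Let $f,g\ge0$ be zonal functions of radius $\rho<\pi/4$, where $\cos2\rho\ge\tau$.*

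(i) *The matrix $(f*f)[X]$ lies in $\mathcal C_n(m)$.*

(ii) *Let $h\ge0$ be zonal, and suppose that for every $i$,*
$$\sum_j\ \sup\{h(\cos\theta):\ \theta\in[0,\pi],\ \theta\ge\theta_{ij}-2\rho\}\le\delta. \tag{3}$$
*Then $(2f*h*g+\delta f*f+\delta g*g)[X]\in\mathcal C_n(m)$.*

**Proof.** Put $N_i=\{j:X_{ij}>\tau\}$. For an index set $I$ with $|I|\le4k$, choose vectors $x_j\in S$, $j\in I$, with Gram matrix $X_{II}$. For $u,v\in S$ define $y,z\in\mathbb R^n_+$ by
$$y_j=f(x_j^Tu),\quad z_j=g(x_j^Tv)\quad(j\in I),\qquad y_j=z_j=0\quad(j\notin I).$$
Let $\mu_I$ be the image of $\sigma$ under $u\mapsto y$. Let $\nu_I$ be the image of $h(u^Tv)\,d\sigma(u)\,d\sigma(v)$ under $(u,v)\mapsto(y,z)$. By orthogonal invariance, these measures do not depend on the choice of the $x_j$.

If $y_i>0$ and $y_j>0$, then $\theta_{ij}<2\rho$, so $j\in N_i$. Thus $y_i>0$ forces $y$ to vanish outside $N_i$, and the same holds for $z$. Consequently, the restriction of $\mu_I$ to $\{y_i>0\}$ is the same measure $\mu^i$ for all $I\supseteq N_i$. Likewise, the restriction of $\nu_I$ to $\{y_i>0,\ z_j>0\}$ is the same measure $\nu^{ij}$ for all $I\supseteq N_i\cup N_j$.

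Taking $I=N_i\cup N_p$ shows that $\mu^i$ and $\mu^p$ agree where both are defined. The $\mu^i$ are therefore restrictions of one finite measure $\mu_f$ on $\{y\ne0\}$. Computing the $(i,j)$ entry with $I=N_i\cup N_j$ gives
$$\int yy^T\,d\mu_f=(f*f)[X].$$
This proves (i). Define $\mu_g$ in the same way.

Similarly, taking $I=N_i\cup N_j\cup N_p\cup N_q$ shows that $\nu^{ij}$ and $\nu^{pq}$ agree where both are defined. They are restrictions of one finite measure $\nu$ on $\{y\ne0,\ z\ne0\}$, and $\int yz^T\,d\nu=(f*h*g)[X]$.

Let $\nu_1,\nu_2$ be the marginals of $\nu$. If $y_i>0$ and $z_j>0$, the angle between $u$ and $v$ is at least $\theta_{ij}-2\rho$. So for every Borel set $\Omega\subseteq\{y_i>0\}$, condition (3) gives
$$\nu_1(\Omega)\le\sum_j\nu^{ij}\{y\in\Omega\}\le\delta\mu_f(\Omega).$$
Hence $\nu_1\le\delta\mu_f$, and likewise $\nu_2\le\delta\mu_g$. The matrix in (ii) equals
$$\int(y+z)(y+z)^Td\nu+\int yy^T\,d(\delta\mu_f-\nu_1)+\int zz^T\,d(\delta\mu_g-\nu_2).$$
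All three measures are nonnegative, and all the vectors have at most $2k$ nonzero entries. □

## 4. An approximate convolution square root

Theorem 5 would apply directly if $t_+^\alpha$ were the convolution square of a nonnegative function of small radius. It is not even a positive definite function on $S$. In this section we show that a closely related function is, up to an exponentially small error, the convolution square of a nonnegative function.

Put $a=\alpha+m+2$. Let $M\ge8$ be a power of two, which will be chosen in Section 5 depending only on $\tau$. The estimates in this section and the next are for sufficiently large $a/k$. We write $x\lesssim y$ if $x\le e^{o(a)}y$, where $o(a)/a\to0$ as $a/k\to\infty$, at a rate depending only on $M$. For fixed $C$ and $0\le s\le Ck$, the inequality $s!\ge(s/e)^s$ gives
$$(Ca)^s/s!\lesssim1. \tag{4}$$
We also use the submultiplicative norm
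$$\|F\|_*=\max_{0\le t\le1}\ \sum_{i=0}^{2m}\frac{|F^{(i)}(t)|}{i!}.$$

For a zonal function $f$ and $j\ge m$, let $\lambda_j(f)$ be the eigenvalue of the integral operator with kernel $f(x^Ty)$ on the spherical harmonics of degree $j-m$. These numbers determine a continuous $f$. They satisfy $\lambda_j(f*g)=\lambda_j(f)\lambda_j(g)$ and $|\lambda_j(f)|\le\|f\|$. For $F\in C^m[-1,1]$ put
$$F^\sharp=\frac{F^{(m)}}{2^m m!},\qquad \widehat F(j)=\frac1{2\pi}\int_{-\pi}^{\pi}F(\cos\theta)\cos j\theta\,d\theta .$$
The first part of the next lemma is the classical passage from the circle to a sphere by differentiation. See [1] for its use with convolutions.

**Lemma 2.** (i) *If $F\in C^m[-1,1]$, then $\lambda_j(F^\sharp)=\widehat F(j)$ for $j\ge m$.*

(ii) *Let $f$ be continuous and $0\le i\le2m$. If $|\lambda_j(f)|\le\eta\min\{1,(a/j)^{2(m+i)+2}\}$ for all $j\ge m$, then $f\in C^i[-1,1]$ and $\|f^{(i)}\|/i!\lesssim\eta$.*

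**Proof.** In terms of Gegenbauer polynomials, $2T_j^\sharp=(j/m)C^{(m)}_{j-m}$. This is the reproducing kernel for the harmonics of degree $j-m$ [7]. So (i) holds for polynomials, and then in general by approximation in $C^m$.

For (ii), put $s=m+i$ and expand $f=\sum_j2\lambda_j(f)T_j^\sharp$. The standard bound $\|T_j^{(s)}\|=T_j^{(s)}(1)\le j^{2s}/(2s-1)!!$ gives $\|(T_j^\sharp)^{(i)}\|/i!\le(2j)^{2s}/(2s)!$. Termwise differentiation and (4) give
$$\frac{\|f^{(i)}\|}{i!}\le2\eta\,\frac{(2a)^{2s}}{(2s)!}\sum_{j\ge1}\min\{1,(a/j)^2\}\lesssim\eta.\qquad\square$$

For integers $1\le L\le2M$ and real $b\in[a-2M,a]$, define
$$B_{L,b}(t)=\gamma\,T_L(t)^{b/L}\quad\text{for }t\ge\cos\frac{\pi}{2L},\qquad B_{L,b}(t)=0\quad\text{otherwise}.$$
The constant $\gamma=\gamma_{L,b}$ is chosen so that $\widehat B_{L,b}(0)=1$. Then $1\le\gamma\lesssim1$ and $|\widehat B_{L,b}(j)|\le1$. Cauchy's beta integral [17, (5.12.5)] and the product formula for the gamma function give
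$$\widehat B_{L,b}(j)=\prod_{l\ge1}\Big(1-\frac{j^2}{(b+2Ll)^2}\Big). \tag{5}$$
Separating the even and odd values of $l$ and using Lemma 2(i), we obtain
$$B^\sharp_{L,a}=B^\sharp_{2L,a}*B^\sharp_{2L,a-2L}\qquad(L\le M). \tag{6}$$

Let $\Lambda=-a^{-2}\,d^2/d\theta^2$, where $t=\cos\theta$. This operator multiplies $\widehat F(j)$ by $j^2/a^2$. Direct differentiation gives
$$a^2\Lambda\,T_L^p=L^2p^2\,T_L^p-L^2p(p-1)\,T_L^{p-2}, \tag{7}$$
$$a^2(\Lambda F)^{(s)}=-(1-t^2)F^{(s+2)}+(2s+1)tF^{(s+1)}+s^2F^{(s)}. \tag{8}$$

**Lemma 3.** *Let $B=B_{L,b}$ and $t_1=\cos(\pi/2L)$.*

(i) *If $0\le i<b/L-1$ and $t>t_1$, then $0\le B^{(i+1)}(t)\le aB^{(i)}(t)/(t-t_1)$.*

(ii) *Both $B(t)$ and $B^\sharp(t)$ are nonnegative and $\lesssim e^{-a(1-t)/2}$, and $B^\sharp$ has radius $\pi/2L$.*

(iii) *For every zonal function $f$, $\|B^\sharp*f\|_*\lesssim\|f\|$.*

**Proof.** Let $t_1>\dots>t_L$ be the zeros of $T_L$. For $t>t_1$, Leibniz's rule writes $B^{(i)}$ as a positive combination of products $\prod_l(t-t_l)^{p_l}$, with $p_l>0$ and $\sum_l p_l=b-i$. This gives (i).

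Since $(t-t_l)/(1-t_l)\le e^{-(1-t)/2}$, the same representation gives $B^{(i)}(t)\le B^{(i)}(1)e^{-(b-i)(1-t)/2}$. Now (ii) follows from (i) and (4).

Iterating (7) gives $j^{2s}|\widehat B(j)|\le\gamma(2a^2)^s$ for $s\le3m+1$. So (iii) follows from Lemma 2(ii). □

We now define the functions used in the rest of the paper:
$$K=((1-2\Lambda)B_{1,a})^\sharp,\qquad A=((1-2\Lambda)B_{2,a-2})^\sharp,\qquad g=B_{2,a}^\sharp,$$
$$H=B^\sharp_{4,a-4},\qquad V=B^\sharp_{8,a-8}*B^\sharp_{16,a-16}*\dots*B^\sharp_{M,a-M},\qquad E=A*H*V,$$
$$\psi_1=B^\sharp_{2M,a},\qquad\psi_2=B^\sharp_{2M,a-2M},\qquad\varphi=B^\sharp_{M,a}.$$
By (6) and Lemma 2(i),
$$\varphi=\psi_1*\psi_2,\qquad g=\varphi*H*V,\qquad K=A*g=\varphi*E. \tag{9}$$
Put $\rho=\pi/4M$. The functions $\psi_1,\psi_2$ have radius $\rho$. The functions $\varphi$, $H*V$ and $A$ have radii $2\rho$, $\pi/4-2\rho$ and $\pi/4$, respectively.

**Lemma 4.** (i) *$K(t)=\kappa\,t_+^\alpha(1-\varepsilon t^2)$, where $\kappa\ge1$ and $1/2\le\varepsilon\le3/4$.*

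(ii) *$0\le A(t)\lesssim T_2(t)^{a/3}$ for $t\ge\cos(\pi/4)$. In particular, $E\ge0$.*

**Proof.** By (7), $(1-2\Lambda)t^a=2(1-1/a)t^{a-2}-t^a$. Differentiating $m$ times gives (i), with
$$\varepsilon=\frac{a^2}{2(\alpha+1)(\alpha+2)},\qquad\kappa=2\gamma\Big(1-\frac1a\Big)\,2^{-m}\binom{a-2}{m}.$$

For (ii), put $q=T_2(t)$ and $p=a/2-1$. By (7), $(1-2\Lambda)q^p=\beta_1q^{p-2}-\beta_2q^p$, where $3/2\le\beta_1\le2$ and $0\le\beta_2\le1$. The chain rule gives
$$(q^p)^{(m)}=\sum_{i\le m}c_i(t)\,p(p-1)\cdots(p-i+1)\,q^{p-i},$$
where the $c_i(t)\ge0$ do not depend on $p$. Comparing term by term and using $q\le1$, we get $0\le(q^p)^{(m)}\le\frac32(q^{p-2})^{(m)}$. Hence $A\ge0$.

As in Lemma 3(i), each differentiation of $q^{p-2}$ costs a factor of at most $a/(t-\cos(\pi/4))\le4a/q$. Therefore $A\lesssim q^{p-2-m}\le q^{a/3}$. □

**Lemma 5.** *Let $c_0=5\cdot10^{-7}$. There is a zonal function $U\ge0$ such that*
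$$\|E-\varphi*U*U\|\lesssim e^{-c_0a},\qquad\|(U-2H*V)_+\|\lesssim e^{-c_0a}.$$

By (9), $\varphi*U$ is then an approximate square root of $K$. It will be essential that $c_0$ does not depend on $M$.

**Proof.** Put $h=B_{4,a-4}$, $N=\lfloor10^{-6}a\rfloor$ and $t_0=1-10^{-4}$. For a frequency $j$ write $w=j^2/a^2$.

We first bound the powers of $\Lambda$ applied to $h$. Let $i\in\{0,m\}$. Since $t_0-\cos(\pi/8)>1/20$, Lemma 3(i) gives
$$0\le h^{(s)}(t)\le(20a)^{s-i}\,h^{(i)}(\max\{t,t_0\})\qquad(i\le s\le i+6N).$$
Here $s\le10^{-5}a$. By (8), each application of $\Lambda$ shortens this range of $s$ by two and multiplies the bound on absolute values by at most $400(1-t^2)+10^{-3}$. This factor is at most $1/8$ for $t\ge t_0$, and at most $401$ everywhere. Hence
$$|(\Lambda^lh)^{(i)}(t)|\le8^{-l}\big(h^{(i)}(t)+3208^{3N}h^{(i)}(t_0)\big)\qquad(l\le3N).$$
We have $3208^{3N}\le e^{2.5\cdot10^{-5}a}$, while $h(t_0)$ and $H(t_0)$ are $\lesssim e^{-5\cdot10^{-5}a}$ by Lemma 3(ii). The cases $i=m$ and $i=0$ therefore give, with a constant $\eta\lesssim e^{-c_0a}$,
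$$|(\Lambda^lh)^\sharp|\le8^{-l}(H+\eta)\quad(l\le 3N),\qquad|\widehat h(j)|\lesssim(8w)^{-3N}. \tag{10}$$

Next we compare $A$ with $g$. For $w\le1/4$, formula (5) gives $\lambda_j(A)=R(w)^2\lambda_j(g)$, where $R(0)=1$ and
$$R(w)^2=(1-2w)\prod_{l\ge1}\frac{1-y_lw}{1-z_lw},\qquad y_l=\frac{a^2}{(a+4l-2)^2},\quad z_l=\frac{a^2}{(a+4l)^2}.$$
Since $1>y_1>z_1>y_2>\cdots$, we have $0\le\sum_l(y_l^s-z_l^s)\le1$ for each $s\ge1$. So the coefficient of $w^s$ in $\log R$ has modulus at most $2^s/s$. Comparison with $1/(1-2w)$ shows that the coefficient of $w^s$ in $R$ has modulus at most $2^s$.

Let $R_N$ be the Taylor polynomial of $R$ of degree $N-1$, and put
$$H_1=(R_N(\Lambda)h)^\sharp,\qquad U=(H_1)_+*V.$$
By (10), $|H_1-H|\le(H+\eta)/3$, so $-\eta\le H_1\le2H+\eta$. Since $\|V\|\lesssim1$, this proves the second assertion. It also shows that $\|U-H_1*V\|\lesssim e^{-c_0a}$.

It remains to bound $\Delta=E-\varphi*(H_1*V)*(H_1*V)$. By (9),
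$$\lambda_j(\Delta)=\big(\lambda_j(A)-R_N(w)^2\lambda_j(g)\big)\,\widehat h(j)\,\lambda_j(V).$$
The numbers $\lambda_j(g)$, $\widehat h(j)$ and $\lambda_j(V)$ have modulus at most one.

If $w\le1/4$, then $|R|,|R_N|\le2$ and $|R-R_N|\le2^{1-N}$, so $|\lambda_j(\Delta)|\le2^{3-N}$. If $w>1/4$, then $|R_N|\le2(4w)^N$ and $|\lambda_j(A)|\le1+2w$, so (10) gives $|\lambda_j(\Delta)|\lesssim2^{-3N}(4w)^{-N}$. In both cases
$$|\lambda_j(\Delta)|\lesssim2^{-N}\min\{1,(a/j)^{2m+2}\}.$$
Lemma 2(ii) now gives $\|\Delta\|\lesssim2^{-N}\lesssim e^{-c_0a}$. □

## 5. The gluing procedure applied to Hadamard powers

In this section we prove the main result. We first cut the approximate square root down to a small radius and use Theorem 5(ii) for the part that is cut off.

**Theorem 6.** *For each $\tau\in(0,1)$ there is $c>0$ such that the following holds when $a/k$ is sufficiently large in terms of $\tau$. There is a function $W\in C^{2m}[-1,1]$, vanishing for $t\le3/4$, such that $\|W\|_*\le e^{-ca}$ and*
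$$(K\cdot(1+W))[X]\in\mathcal C_n(m)$$
*for every $(k,\tau)$-spread matrix $X$ of any order $n$.*

**Proof.** We choose the constants in the following order. First take $0<r<1/10$ with
$$\cos4r\ge\tau,\qquad\cos3r\ge e^{-c_0/2}.$$
Next put $c_1=\min\{c_0,(1-\cos(r/2))/2\}$. Finally take $M$ so large that $\rho=\pi/4M$ satisfies
$$\rho\le r/4,\qquad\cos2\rho\ge e^{-c_1/2}.$$

Let $U_1$ equal $U$ for $t>\cos r$ and zero elsewhere, and let $U_2=U-U_1$. Define
$$Q=E-\varphi*U_1*U_1=(E-\varphi*U*U)+(\varphi*U_2)*(U+U_1).$$
The last term is nonnegative. The function $\varphi*U_2$ vanishes at angles $\theta\le r/2$. By Lemma 5 and (9), it is everywhere at most $2g+e^{-c_0a+o(a)}$. Lemma 3(ii) therefore gives $\|\varphi*U_2\|\lesssim e^{-c_1a}$. We conclude that
$$\|Q_-\|\lesssim e^{-c_0a},\qquad\|Q_+\|\lesssim e^{-c_1a}.$$
Since $E\ge0$, we also have $Q_+\le E$, and $Q_-$ has radius $2r+2\rho$.

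We claim that $h=Q_+$ satisfies (3) with some $\delta\lesssim e^{-c_1a}$ that does not depend on $X$. Fix $i$. By (1), at most $16^k$ indices have $X_{ij}\ge1/8$. Their total contribution is $\lesssim e^{-c_1a}$.

Now let $X_{ij}<1/8$ and $\theta\ge\theta_{ij}-2\rho$. Since $H*V$ has radius $\pi/4-2\rho$, the value $E(\cos\theta)$ involves $A(\cos\theta')$ only for $\theta_{ij}-\pi/4\le\theta'<\pi/4$. There are no such angles if $X_{ij}\le0$. Otherwise they satisfy $\cos2\theta'\le\sin2\theta_{ij}\le2X_{ij}$. By Lemma 4(ii),
$$Q_+(\cos\theta)\le E(\cos\theta)\lesssim(2X_{ij})_+^{a/3}\le8^k\,4^{-a/3}(X_{ij})_+^k .$$
By (1), these terms sum to $\lesssim4^{-a/3}$. This proves the claim.

Put $f=\varphi*U_1$, which is nonnegative and has radius $2r$. By (9),
$$K=f*f+\psi_1*Q_+*\psi_2-\varphi*Q_- .$$
Define
$$Z_1=\varphi*Q_-,\qquad Z_2=\tfrac\delta2(\psi_1*\psi_1+\psi_2*\psi_2).$$
The two parts of Theorem 5 show that $(K+Z_1+Z_2)[X]\in\mathcal C_n(m)$.

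The functions $Z_1$ and $Z_2$ have radii $3r$ and $2\rho$, so both vanish for $t\le3/4$. Lemma 3(iii) gives $\|Z_1\|_*\lesssim e^{-c_0a}$ and $\|Z_2\|_*\lesssim e^{-c_1a}$. Put $W=(Z_1+Z_2)/K$ for $t>0$, and $W=0$ otherwise. By Lemma 4(i) and (4), the Taylor coefficients of $1/K$ of order at most $2m$ at a point $t\in[3/4,1]$ have modulus $\lesssim t^{-a}$. Hence
$$\|W\|_*\lesssim e^{-c_0a}(\cos3r)^{-a}+e^{-c_1a}(\cos2\rho)^{-a}\le2e^{-c_1a/2}.$$
We may take $c=c_1/3$. □

We cannot discard $W$ by continuity, because $X^{\circ\alpha}$ may be singular or arbitrarily ill-conditioned. We will instead multiply each term of the factorization by a further CP matrix. The factor $1-\varepsilon t^2$ in $K$ leaves room for this, by the next lemma. Its proof uses the induction of FitzGerald and Horn [9]. Sharp results of this kind appear in [2,4,13], but a crude bound is enough here.

**Lemma 6.** *Let $\Phi(s)=1+s+\dots+s^{m-1}+\Theta(s)$, where $\Theta\in C^{2m}[0,1]$ and $\|\Theta\|_*\le144^{-m}$. Then $\Phi[Y]\succeq0$ for every $Y\succeq0$ of order at most $m$ with entries in $(0,1]$.*

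**Proof.** We show by induction on $r=1,\dots,m$ that $F=\Phi^{(m-r)}/(m-r)!$ satisfies $F[Y]\succeq0$ for all such $Y$ of order $r$. The case $r=m$ gives the lemma, since a smaller matrix can be enlarged by repeating a row and column.

Suppose first that $Y=uu^T$ with $u\in(0,1]^r$. By continuity we may assume that the $u_i$ are distinct. Apart from a polynomial with nonnegative coefficients, $F$ equals $1+s+\dots+s^{r-1}+\Theta_1$, where $\Theta_1=\Theta^{(m-r)}/(m-r)!$. The Taylor coefficients of $\Theta_1$ of order at most $2r-2$ are bounded on $[0,1]$ by $4^m144^{-m}=36^{-m}$.

Newton interpolation in each variable gives
$$\Theta_1(u_iu_j)=\sum_{p,q=0}^{r-1}d_{pq}\,\pi_p(u_i)\pi_q(u_j),\qquad\pi_p(x)=\prod_{i\le p}(x-u_i).$$
The divided difference $d_{pq}$ is bounded by the largest modulus, over $x,y\in[0,1]$, of the Taylor coefficient of $\xi^p\zeta^q$ in $\Theta_1(xy+y\xi+x\zeta+\xi\zeta)$. Hence
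$$|d_{pq}|\le36^{-m}\sum_{i\le2r-2}3^i\le36^{-m}9^r.$$
The moduli of the coefficients of $\pi_p$ sum to at most $2^p$. So $\Theta_1[Y]=\mathcal V\Gamma\mathcal V^T$, where $\mathcal V=(u_i^p)$ is the $r\times r$ Vandermonde matrix and $\Gamma$ is symmetric with $\sum|\Gamma_{pq}|\le36^{r-m}\le1$. Therefore $F[Y]\succeq\mathcal V(I+\Gamma)\mathcal V^T\succeq0$. This includes the case $r=1$.

For general $Y$, put $u_i=Y_{ir}/\sqrt{Y_{rr}}\in(0,1]$. Then
$$F[Y]=F[uu^T]+\int_0^1(Y-uu^T)\circ F'[uu^T+\lambda(Y-uu^T)]\,d\lambda .$$
The matrix $Y-uu^T$ is positive semidefinite, and its last row and column vanish. The integrand is therefore positive semidefinite, by the induction hypothesis and the Schur product theorem. □

**Theorem 7.** *For each $\tau\in(0,1)$ there is a constant $C(\tau)$ with the following property. If $X$ is a $(k,\tau)$-spread matrix of any order and $\alpha\ge C(\tau)k$, then the matrix $((X_{ij})_+^\alpha)$ is completely positive. It has a factorization in which every vector has at most $2k$ nonzero entries.*

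**Proof.** Take $W$ from Theorem 6. For $0\le s\le1$ define
$$\Theta(s)=-\log(1+W(\sqrt s)),\qquad\Psi(s)=1-\log(1-\varepsilon s)+\Theta(s).$$
By Lemma 4(i),
$$e\kappa\,t_+^\alpha=K(t)(1+W(t))\exp\Psi(t^2)\qquad(-1\le t\le1). \tag{11}$$

The function $W(\sqrt s)$ vanishes for $s\le9/16$. For $s\ge1/2$, write $\sqrt{s+z}-\sqrt s=\sum_{l\ge1}b_lz^l$. Then $\sum_l|b_l|2^{-l}=\sqrt s-\sqrt{s-1/2}\le1$. Composing Taylor expansions gives $\|W(\sqrt{\cdot})\|_*\le4^m\|W\|_*$. The series for the logarithm then gives $\|\Theta\|_*\le2\cdot4^me^{-ca}$. This is at most $576^{-m}$ when $\alpha/k$ is sufficiently large.

The power series $1-\log(1-\varepsilon s)$ has nonnegative coefficients, and the first $m$ of them are at least $4^{-m}$. So $\Psi$ is the sum of a power series with nonnegative coefficients and
$$4^{-m}(1+s+\dots+s^{m-1}+4^m\Theta).$$
By Lemma 6, $\Psi[Y]\succeq0$ for every $Y\succeq0$ of order at most $m$ with entries in $(0,1]$.

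By Theorem 6, $(K\cdot(1+W))[X]=\sum yy^T$, where each $y\ge0$ has a support $I$ with $|I|\le m$. Since $K(t)=0$ for $t\le0$, every entry of $X_{II}$ is positive. Thus $\Sigma=\Psi[X_{II}\circ X_{II}]$ is positive semidefinite.

We now use the standard fact that $\exp[\Sigma]$ is then CP (cf. [3]). Indeed, let $\xi$ be a centered Gaussian vector with covariance $\Sigma$, and put $z_i=y_i\exp(\xi_i-\Sigma_{ii}/2)$ for $i\in I$ and $z_i=0$ otherwise. Then
$$yy^T\circ\exp[\Psi[X\circ X]]=\mathbb E\,zz^T\in\mathcal C_n(m).$$
Summing over $y$ and using (11) completes the proof. □

Semidefiniteness and a bound on the clique number together imply both conditions in (1). This gives a statement that involves only the zero pattern.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds for all $n$. If $X\in\mathcal D_n$ and $G(X)$ has clique number $\omega$, then $X^{\circ\alpha}\in\mathcal C_n$ for every real $\alpha\ge C\omega$.*

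**Proof.** Let $X$ be the Gram matrix of unit vectors. We show that it is $(3\omega,1/\sqrt2)$-spread. Fix $i$. The vectors with $X_{ij}>1/\sqrt2$ make pairwise acute angles, so there are at most $\omega$ of them.

For $0<t\le1$ let $J(t)=\{j:X_{ij}\ge t\}$. An independent set of $G(X)$ within $J(t)$ is an orthonormal system. By Bessel's inequality it has at most $l=\lfloor t^{-2}\rfloor$ elements. The Erdős–Szekeres bound for Ramsey numbers [8] gives
$$|J(t)|\le\binom{\omega+l}{\omega}\le(1+l)^\omega\le(2t^{-2})^\omega .$$
With $k=3\omega$, it follows that
$$\sum_jX_{ij}^k=\int_0^1kt^{k-1}|J(t)|\,dt\le3\cdot2^\omega\le2^k.\qquad\square$$

Theorem 7 also applies to matrices without zeros, since the second condition in (1) holds whenever $2^k\ge n$.

**Corollary 2.** *If $X\in\mathcal D_n$ has unit diagonal and at most $k$ entries greater than $\tau$ in each row, then $X^{\circ\alpha}\in\mathcal C_n$ for every real $\alpha\ge C(\tau)(k+\lceil\log_2n\rceil)$.*

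Theorem 4(i) shows that the linear dependence on $k$ and on $\omega$ cannot be improved. Theorem 4(ii) shows that the term $\log_2 n$ is needed even when $k=1$.

As an application of Corollary 1, let $G$ be a graph with clique number $\omega$ and edge weights $w_{ij}\ge0$. For a cone $\mathcal K$ consider
$$\operatorname{val}(\mathcal K)=\min\Big\{\sum_{\{i,j\}\in G}w_{ij}(1-X_{ij}):\ X\in\mathcal K,\ X_{ii}=1,\ G(X)\subseteq G\Big\}.$$
Take $\alpha=C\omega$, where we may assume $C\ge1$. The $\alpha$th power of a feasible DNN matrix is a feasible CP matrix, and $1-t^\alpha\le\alpha(1-t)$ on $[0,1]$. Hence
$$\operatorname{val}(\mathcal D_n)\le\operatorname{val}(\mathcal C_n)\le C\omega\operatorname{val}(\mathcal D_n),$$
for any number of vertices.

We have not determined the exact threshold in general. By Theorems 1 and 3, when $n\le5$ every positive power $\alpha\ge n-2$ of a matrix in $\mathcal D_n$ is CP. Whether this holds for all $n$ is left open. Extending the proof of Theorem 3 would require control of the powers of the CP-irreducible matrices of [6], which include the extreme matrices of higher rank found in [11].

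## References

[1] R.K. Beatson, W. zu Castell, Dimension hopping and families of strictly positive definite zonal basis functions on spheres, J. Approx. Theory 221 (2017) 22–37.

[2] A. Belton, D. Guillot, A. Khare, M. Putinar, Matrix positivity preservers in fixed dimension. I, Adv. Math. 298 (2016) 325–368.

[3] A. Berman, N. Shaked-Monderer, Completely Positive Matrices, World Scientific, 2003.

[4] L. Bouthat, D. Guillot, A finite-order characterization of entrywise positivity preservers, arXiv:2608.15904, 2026.

[5] S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, Math. Program. 120 (2009) 479–495.

[6] S. Burer, K.M. Anstreicher, M. Dür, The difference between 5×5 doubly nonnegative and completely positive matrices, Linear Algebra Appl. 431 (2009) 1539–1552.

[7] F. Dai, Y. Xu, Approximation Theory and Harmonic Analysis on Spheres and Balls, Springer, 2013.

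[8] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Math. 2 (1935) 463–470.

[9] C.H. FitzGerald, R.A. Horn, On fractional Hadamard powers of positive definite matrices, J. Math. Anal. Appl. 61 (1977) 633–642.

[10] D. Guillot, A. Khare, B. Rajaratnam, Critical exponents of graphs, J. Combin. Theory Ser. A 139 (2016) 30–58.

[11] C.L. Hamilton-Jester, C.-K. Li, Extreme vectors of doubly nonnegative matrices, Rocky Mountain J. Math. 26 (1996) 1371–1383.

[12] M. Kaykobad, On nonnegative factorization of matrices, Linear Algebra Appl. 96 (1987) 27–33.

[13] A. Khare, T. Tao, On the sign patterns of entrywise positivity preservers in fixed dimension, Amer. J. Math. 143 (2021) 1863–1929.

[14] N. Kogan, A. Berman, Characterization of completely positive graphs, Discrete Math. 114 (1993) 297–304.

[15] J.E. Maxfield, H. Minc, On the matrix equation X′X = A, Proc. Edinburgh Math. Soc. (2) 13 (1962) 125–129.

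[16] Nonintegral critical exponents of graphs: five vertices, theta graphs, and triangle-free counterexamples, preprint, arXiv:2612.09089, 2026.

[17] F.W.J. Olver, D.W. Lozier, R.F. Boisvert, C.W. Clark (Eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.
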